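# Sharp Violation Bounds for Cantelli Constrained Policy Optimization under Heavy-Tailed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far one update of Canary, the Value-at-Risk (VaR) constrained method of Tangri and Calliess (2026), can violate its constraints when costs have only a finite $p$-th moment, $p\ge2$. The existing guarantee requires bounded costs and strict discounting, and we remove both requirements. For effective horizon $H$, trust-region radius $\delta\le1/H$ and violation threshold $\varepsilon\le1/2$, the worst-case Cantelli violation has order

$$\varepsilon^{-1}\Big(H^3\delta+H^{2+1/p}(\delta/\log H)^{1-1/p}\Big).$$

The VaR itself is less sensitive to tails: its overshoot is $O(\sqrt\delta)$ even at $p=2$. We prove matching lower bounds for both quantities, including the logarithm, and give two modified updates that satisfy the VaR constraint exactly.

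## 1. Introduction

In safe *reinforcement learning (RL)*, a *Value-at-Risk (VaR)* constraint limits the probability that cumulative cost exceeds a budget. The Canary method (Tangri and Calliess, 2026) enforces it through Cantelli's inequality, which needs only a mean and a variance. This suits applications such as finance, where losses are unbounded and little is known about their tails.

Canary constrains *surrogates* of the two moments, computed under the current policy, so the next policy may violate the true constraint. The main theorem of Tangri and Calliess bounds this violation by a multiple of $\sqrt\delta$, where $\delta$ is the trust-region radius. That bound assumes bounded costs and can be infinite even for Gaussian cost noise. It also diverges as the cost discount tends to one, and no lower bound accompanies it.

Unbounded costs change the answer. A Canary policy observes its accumulated cost, so it can spend its whole trust region on the rare histories that follow a large loss. On those histories, surrogate errors are multiplied by the size of the loss. Our contributions are:

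- We bound the violation of the unmodified update under a $p$-th moment condition, for discounted and undiscounted costs. Under finite variance alone the bound is $O(H^{5/2}\sqrt\delta/\varepsilon)$. The earlier theorem gives $O(H^5\sqrt\delta/\varepsilon)$ uniformly over bounded costs (Section 4.2).
- We bound the overshoot of the VaR itself, and show that its exponent in $\delta$ does not depend on $p$ (Section 4.2).
- We obtain updates with no violation (Section 4.3).
- We prove that both rates are optimal. In particular, for finite $p$ no uniform bound on the Cantelli violation is linear in $\delta$ (Section 5).

## 2. Related Work

**Trust region bounds.** The guarantee for Canary descends from TRPO and CPO (Schulman et al., 2015; Achiam et al., 2017), whose error term also appears in recent variants (Wang and Ni, 2026). Dai and Gluzman (2021) refine it near unit discount. Li et al. (2025), Qi et al. (2026) and Hu et al. (2026) give finite-horizon bounds for bounded rewards or advantages. We assume neither.

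**Risk constraints.** The recursion for the second moment of a return goes back to Sobel (1982). Kim and Oh (2022) and Zhao et al. (2023) derive trust-region bounds for criteria built from a mean and a variance, again using suprema of advantages. Lu and Yi (2026) certify chance constraints from samples when costs are bounded. We study the exact worst case of a single moment-based update.

**Unbounded costs.** Gluzman (2022) gives improvement bounds under a Lyapunov drift condition, and Gupta and Mahajan (2026) develop policy gradient theory for unbounded costs by operator methods. Both concern expected cost. We know of no earlier sharp rate for a trust-region update under a moment condition.

**Proof techniques.** Our logarithmic potential is inspired by the expectation-maximization bounds of Dayan and Hinton (1997) and Ghosh et al. (2020). Replacing a variance by a second moment about a fixed center follows Xia (2016). Appendix A.4 uses the classical martingale Carleson argument (see Garsia, 1973).

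## 3. Preliminaries

### 3.1 Constrained Markov Decision Process

Consider a constrained Markov decision process (CMDP) on standard Borel spaces, with states $s_t$, actions $a_t$ and real costs $c_t$. The horizon is $T\in\mathbb N\cup\{\infty\}$ and the cost discount is $\gamma\in(0,1]$. Time indices in sums are below $T$. Define

$$h_t=\sum_{s\ge t}\gamma^s,\qquad H=h_0,\qquad y_t=\sum_{s<t}\gamma^sc_s,\qquad C=y_T .$$

We require the *effective horizon* $H$ to be finite, and note that $h_t\le\gamma^tH$. This covers the discounted case $H=1/(1-\gamma)$ and the undiscounted case $H=T$. Policies may depend on the whole history, and in particular on Canary's augmented state $x_t=(s_t,y_t,\gamma^t)$.

**Assumption 3.1 (Cost moments).** For some $p\in[2,\infty]$ and $\kappa>0$, the cost distribution at every state-action pair has $L^p$ norm at most $\kappa$.

### 3.2 Value-at-Risk and the Cantelli Constraint

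Let $\mu(\pi)$, $\tilde\mu(\pi)$ and $\sigma^2(\pi)$ be the mean, second moment and variance of $C$ under $\pi$. Fix a cost limit $\ell$ and a threshold $\varepsilon\in(0,1)$, and put $\beta=1/\varepsilon-1$. Cantelli's inequality gives

$$\mathrm{VaR}_\varepsilon(\pi):=\inf\{\eta:\mathbb P_\pi(C>\eta)\le\varepsilon\}\le\mu(\pi)+\sqrt\beta\,\sigma(\pi).$$

We call $\pi$ *Cantelli-feasible* if the right side is at most $\ell$. Equivalently, $\mu(\pi)\le\ell$ and

$$B(\pi):=\beta\sigma^2(\pi)-[\ell-\mu(\pi)]^2\le0 .$$

### 3.3 The Canary Update

Throughout, $\mathbb E$ and $\mathbb P$ refer to the current policy $\pi_k$. Let $\mathcal F_t$ be the history up to $s_t$, and let $\mathcal G_t$ also contain $a_t$. For a function $F$ of the trajectory and a candidate policy $\pi$, set

$$V_t=\mathbb E[F\mid\mathcal F_t],\quad Q_t=\mathbb E[F\mid\mathcal G_t],\quad A_t=Q_t-V_t,\quad \bar A_t=\mathbb E_{a_t\sim\pi}[A_t].$$

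The *trust-region surrogate* of $\mathbb E_\pi F$ is

$$L_F(\pi)=\mathbb EF+\mathbb E\sum_t\bar A_t ,$$

which is linear in $F$. For $F=C$ and $F=C^2$, $A_t$ equals $\gamma^tA^C$ and $\gamma^tA^{\tilde C}$, where $A^C$ and $A^{\tilde C}$ are Canary's cost and augmented-cost advantages. Its surrogates are therefore $L_\mu=L_C$, $L_{\tilde\mu}=L_{C^2}$ and

$$L_B=\beta L_{\sigma^2}-(\ell-L_\mu)^2,\qquad L_{\sigma^2}:=L_{\tilde\mu}-L_\mu^2 .$$

Let $D_t=D_{KL}\big(\pi(\cdot\mid\mathcal F_t)\,\|\,\pi_k(\cdot\mid\mathcal F_t)\big)$. The update maximizes the reward surrogate over a policy class, subject to

$$\boxed{L_B(\pi)\le0,\qquad L_\mu(\pi)\le\ell,\qquad \frac1H\,\mathbb E\sum_t\gamma^tD_t\le\delta.}\tag{1}$$

For bounded costs and $T=\infty$, Tangri and Calliess (2026, Theorem 4.1) show that (1) implies $\mu(\pi)\le\ell+K\alpha^C$ and

$$B(\pi)\le K\Big(\beta\alpha^{\tilde C}+2|\ell|\alpha^C+\frac{2\alpha^C}{\varepsilon}\big(|\mu(\pi_k)|+H\alpha^C\big)\Big).\tag{2}$$

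Here $K=\sqrt{2\delta}\,\gamma H^2$ and $\alpha^C=\sup_x|\mathbb E_{a\sim\pi}A^C(x,a)|$, with $\alpha^{\tilde C}$ defined likewise. When $|c_t|\le1$, the worst-case sizes $\alpha^C\asymp H$ and $\alpha^{\tilde C}\asymp H^2$ give a bound of order $H^5\sqrt\delta/\varepsilon$ for $|\ell|=O(H)$. For unbounded costs $\alpha^{\tilde C}$ can be infinite, because $A^{\tilde C}$ contains the term $2yA^C$.

## 4. Method

We first bound the surrogate error by a weighted divergence, then control the weights under the unweighted trust region in (1). Proofs are in Appendix A.

### 4.1 Range-Weighted Surrogate Error

Although $C$ is unbounded, the conditional expectations that policies can achieve from a given history lie in a bounded interval $[\underline V_t,\overline V_t]$. For $u\in\mathbb R$, we use

$$\begin{aligned}
F=C:&\quad \underline V_t=y_t-\kappa h_t,&&\overline V_t=y_t+\kappa h_t,\\
F=(C-u)^2:&\quad \underline V_t=(|y_t-u|-\kappa h_t)_+^2,&&\overline V_t=(|y_t-u|+\kappa h_t)^2 .
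\end{aligned}$$

The *range* $W_t=\overline V_t-\underline V_t$ equals $2\kappa h_t$ in the first case. In the second,

$$W_t\le4\kappa h_t\max\{|y_t-u|,\kappa h_t\}.\tag{3}$$

Set $W_T=0$, also when $T=\infty$.

**Lemma 4.1 (Stopped Surrogate Error).** *Suppose Assumption 3.1 holds and every $D_t$ is almost surely finite. For either choice of $F$ and every $(\mathcal F_t)$-stopping time $\nu\le T$,*

$$\Big|\mathbb E_\pi F-\mathbb EF-\mathbb E\sum_{t<\nu}\bar A_t\Big|\le4\,\mathbb E\sum_{t<\nu}W_tD_t+2\,\mathbb EW_\nu .$$

### 4.2 Worst-Case Violation Bounds

Define the rates

$$\Psi_p=H\delta+H^{1/p}\Big(\frac{\delta}{\log eH}\Big)^{1-1/p},\qquad \Phi_p=\min\Big\{\Psi_p,\ \frac{H^2\delta}{\log eH}\Big\}.$$

Both are at least $H\delta$. Let $\bar p=\max\{3,p\}$ for finite $p$, and $\bar p=3$ for $p=\infty$.

**Theorem 4.2 (Worst-Case Violation under Finite Moments).** *Under Assumption 3.1, for any $\pi_k$, every policy $\pi_{k+1}$ satisfying (1) obeys*

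$$B(\pi_{k+1})\le\frac{\kappa^2H^2}{\varepsilon}\min\{1,\ 52\,\bar p\,\Psi_p\},\tag{4}$$

$$\mu(\pi_{k+1})\le\ell+8\kappa H^2\delta,\tag{5}$$

$$\mathrm{VaR}_\varepsilon(\pi_{k+1})\le\mu(\pi_{k+1})+\sqrt\beta\,\sigma(\pi_{k+1})\le\ell+\zeta,\tag{6}$$

*where $\zeta=8\kappa H^2\delta+92\,\kappa H\sqrt{\bar p\,\beta\,\Phi_p}$.* See Appendix A.5 for a proof.

Taking a square root in (4) would suggest a VaR overshoot of order $\delta^{1/4}$ at $p=2$. Bound (6) is stronger. A loss large enough to magnify the surrogate error also raises the surrogate variance, so the constraint partly accounts for it.

**Remark 4.3 (Small advantages).** Bound (2) is stated in terms of advantages, and it can be smaller than (4) when these are small. Known tools sharpen it on such instances too. Its proof uses $K$ only to bound $H\|d^c_\pi-d^c_{\pi_k}\|_1$, where $d^c$ is the discounted visitation law.

By Foster et al. (2024, Lemma D.2), the squared Hellinger distance between two sequential laws is at most $7$ times the expected sum, under the first law, of the conditional squared Hellinger distances. Since $D_{TV}^2\le D_H^2\le D_{KL}$, Cauchy–Schwarz gives

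$$H\|d^c_\pi-d^c_{\pi_k}\|_1\le2\sum_{t\ge1}\gamma^t\Big(7\sum_{s<t}\mathbb ED_s\Big)^{1/2}\le K\sqrt{14/H}.$$

So $K$ in (2) may be replaced by $K\min\{1,\sqrt{14/H}\}$. Li et al. (2025) argue similarly for the opposite KL direction.

### 4.3 Guaranteed VaR Satisfaction

Violations can be removed with a fixed margin, or by charging more for policy changes made after a large loss. For the latter, define

$$P_1(\pi)=8\kappa\,\mathbb E\sum_th_tD_t,\qquad P_2(\pi)=16\kappa\,\mathbb E\sum_th_t\max\{|y_t-L_\mu(\pi)|,\kappa h_t\}\,D_t .$$

**Corollary 4.4 (Zero Violation).** *Under Assumption 3.1, either condition below makes $\pi$ Cantelli-feasible, so that $\mathbb P_\pi(C>\ell)\le\varepsilon$:*

*(i) $\pi$ satisfies (1) with $\ell-\zeta$ in place of $\ell$;*

*(ii) $L_\mu(\pi)+P_1(\pi)+\sqrt{\beta\,(L_{\sigma^2}(\pi)+P_2(\pi))}\le\ell$.*

*Moreover, a Cantelli-feasible $\pi_k$ itself satisfies (ii).* See Appendix A.6 for a proof.

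A run that starts Cantelli-feasible and imposes (ii) therefore satisfies the VaR constraint at every iterate and never needs a recovery step.

## 5. Worst-Case Scaling

We now show that the rates in Theorem 4.2 cannot be improved.

**Theorem 5.1 (Matching Lower Bounds).** *There is a universal $c>0$ with the following property. Fix $p\in[2,\infty]$, $\kappa,\delta>0$ and $(\gamma,T)$ with $12\le H<\infty$. For each statement below there are a finite CMDP satisfying Assumption 3.1, a limit $\ell$, and policies $\pi_k,\pi_{k+1}$ satisfying (1) for which it holds.*

*(i) For any given $\varepsilon\in(0,1)$, the policy $\pi_k$ is Cantelli-feasible and*

$$B(\pi_{k+1})\ge c\,\beta\kappa^2H^2\min\{1,\Psi_p\}.$$

*(ii) For any given $\varepsilon\le1/8$,*

$$\mathrm{VaR}_\varepsilon(\pi_{k+1})\ge\ell+c\,\kappa H\min\big\{1,\sqrt{\Phi_p/\varepsilon}\big\}.$$

*In both cases $\pi_{k+1}$ maximizes the reward surrogate subject to (1) over a class with at most two parameters.* See Appendix B for a proof.

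Up to factors depending only on $p$, bound (4) is thus sharp for all $\delta$ when $\varepsilon\le1/2$. Bound (6) and the margin $\zeta$ are sharp when $\Phi_p\le\varepsilon\le1/8$. For $\Phi_p>\varepsilon$, the overshoot can already reach the scale $\kappa H$ of the whole return.

| Costs | Uniform bound from (2) | Exact order |
|---|---|---|
| Bounded | $H^5\sqrt\delta$ | $H^3\delta$ |
| Finite $p$-th moment | none | $H^3\delta+H^{2+1/p}(\delta/\log H)^{1-1/p}$ |
| Finite variance | none | $H^3\delta+H^{5/2}\sqrt{\delta/\log H}$ |

*Table 1. Worst case of $\varepsilon B(\pi_{k+1})$ for $\kappa=1$, $H\ge12$, $\delta\le1/H$ and $\varepsilon\le1/2$.*

The construction explains the rate. A loss of size about $b^{-1/p}$ occurs with probability $b$ per step. After a loss, the agent has $n$ chances to avoid a further cost of order $H$. The current policy takes each chance with probability $1/(2n)$, while the new policy takes it surely. The surrogate credits the saving about $n$ times, although it occurs only once. The trust region permits $b\,n\log n\approx\delta$, and taking $n\approx H$ gives the second term of $\Psi_p$.

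## 6. Conclusion

Finite variance is enough for a training-time guarantee on the Canary update, with or without discounting. We found the exact order of the Cantelli violation for every moment exponent, and of the VaR overshoot until it reaches the scale of the return. Heavy tails worsen the exponent of $\delta$ in the first but not in the second. A margin or a cost-weighted divergence penalty removes the violation.

**Limitations.** Like (2), our bounds concern exact surrogates and exclude sampling and critic error. The moment bound is uniform over state-action pairs. Constants are not optimized, and we report no experiments. Theorem 5.1(ii) does not require $\pi_k$ to be feasible, so a feasible start may allow a smaller VaR overshoot.

## Appendix A. Upper Bound Proofs

By rescaling we take $\kappa=1$. Write $\Delta=H\delta$, $\mu_k=\mu(\pi_k)$ and $\sigma_k=\sigma(\pi_k)$. The trust region reads $\mathbb E\sum_t\gamma^tD_t\le\Delta$.

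Since $D_t<\infty$, the likelihood ratio $\rho_t$ of $\pi$ to $\pi_k$ at $a_t$ exists almost surely. With $\phi(\rho)=\rho\log\rho-\rho+1$,

$$\bar A_t=\mathbb E[\rho_tA_t\mid\mathcal F_t],\qquad D_t=\mathbb E[\phi(\rho_t)\mid\mathcal F_t].$$

We use Young's inequality in the form

$$\rho z\le\phi(\rho)+e^z-1\qquad(\rho\ge0,\ z\in\mathbb R).\tag{7}$$

### A.1 Proof of Lemma 4.1

**Envelopes.** Under any policy, Minkowski's inequality bounds the conditional $L^2$ norm of $C-y_t$ given $\mathcal G_t$ by $h_t$. Hence $|\mu(\pi)|\le H$ and $\sigma(\pi)\le H$. It also follows that $V_t$, $Q_t$ and their counterparts $V'_t$, $Q'_t$ under $\pi$ lie in $[\underline V_t,\overline V_t]$. In particular $|A_t|\le W_t$. Moreover,

$$\mathbb E[\overline V_{t+1}\mid\mathcal G_t]\le\overline V_t,\qquad \mathbb E[\underline V_{t+1}\mid\mathcal G_t]\ge\underline V_t.\tag{8}$$

For $F=C$ this follows from $h_t=\gamma^t+h_{t+1}$. For $F=(C-u)^2$, use Minkowski for the first inequality and Jensen for the second. Finally, $W_t>0$ for $t<T$, and $\sum_t\mathbb EW_t<\infty$ because $\mathbb E|y_t|\le H$ and $\sum_th_t\le H^2$.

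**A scalar inequality.** We claim that

$$\log x\le\rho(x-1)+2\phi(\rho)\qquad(0<x\le4,\ \rho\ge0).\tag{9}$$

By (7) with $z=(1-x)/2$, it suffices to show that $f(x)=2(1-e^{(1-x)/2})-\log x\ge0$. The sign of $f'$ is that of the concave function $\log x-(x-1)/2$. So $f$ decreases to $f(1)=0$, then increases, then decreases. Since $f(4)>0.16$, the claim follows.

**The potential.** Let $\Theta(v,v')=v\log(v'/v)$ for $v,v'>0$. This function is jointly concave and at most $v'-v$. It does not decrease when both arguments increase by the same amount, since its derivative in that direction is $v/v'-1-\log(v/v')\ge0$.

Put $S_t=2\underline V_t-\overline V_t$. Let $v,v',q,q'$ denote $V_t,V'_t,Q_t,Q'_t$ minus $S_t$. All four lie in $[W_t,2W_t]$. Define $\Theta_t=\Theta(v,v')$ for $t<T$ and $\Theta_T=0$, so that $|\Theta_t|\le2W_t$.

By (8), $\mathbb E[S_{t+1}\mid\mathcal G_t]\ge S_t$. The policies share the environment, so $\mathbb E[V'_{t+1}\mid\mathcal G_t]=Q'_t$. Jensen's inequality and the monotonicity above give

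$$\mathbb E[\Theta_{t+1}\mid\mathcal G_t]\le\Theta(q,q').$$

If $t+1=T$, then $q=q'$ and both sides vanish.

Now set $x=(q'/q)/(v'/v)\le4$. We have $\mathbb E[q\mid\mathcal F_t]=v$, $\mathbb E[\rho_tq'\mid\mathcal F_t]=v'$ and $\mathbb E[\rho_tq\mid\mathcal F_t]=v+\bar A_t$. By (9),

$$\begin{aligned}
\mathbb E[\Theta_{t+1}\mid\mathcal F_t]-\Theta_t&\le\mathbb E[q\log x\mid\mathcal F_t]\\
&\le\frac v{v'}\mathbb E[\rho_tq'\mid\mathcal F_t]-\mathbb E[\rho_tq\mid\mathcal F_t]+4W_tD_t\\
&=-\bar A_t+4W_tD_t .
\end{aligned}$$

For bounded $\nu$, sum over $t<\nu$. Using $\Theta_0\le V'_0-V_0$ and $-\Theta_\nu\le2W_\nu$,

$$\mathbb E\sum_{t<\nu}\bar A_t\le\mathbb E_\pi F-\mathbb EF+4\,\mathbb E\sum_{t<\nu}W_tD_t+2\,\mathbb EW_\nu .$$

The same argument for $-F$, with envelopes $[-\overline V_t,-\underline V_t]$, gives the other side. For general $\nu$, apply the result to $\nu\wedge N$ and let $N\to\infty$. The limit is justified by $W_{\nu\wedge N}\le W_\nu+W_N$, $|\bar A_t|\le W_t$ and $\sum_t\mathbb EW_t<\infty$. ∎

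### A.2 The First-Order Term

Let $\psi$ be $\mathcal G_t$-measurable with $|\psi|\le1$ and $\mathbb E[\psi\mid\mathcal F_t]=0$. For $\lambda\ge0$ we have $e^{\pm\lambda\psi}-1\mp\lambda\psi\le(e^\lambda-1-\lambda)\psi^2$. Applying (7) with $z=\pm\lambda\psi$ gives

$$\lambda\,\big|\mathbb E[\rho_t\psi\mid\mathcal F_t]\big|\le D_t+(e^\lambda-1-\lambda)\,\mathbb E[\psi^2\mid\mathcal F_t].\tag{10}$$

**Lemma A.1.** *In the setting of Lemma 4.1, for $0<\lambda\le1$,*

$$\mathbb E\sum_{t<\nu}|\bar A_t|\le\frac1\lambda\,\mathbb E\sum_{t<\nu}W_tD_t+\frac{3\lambda}4\,\mathbb E[V_0-\underline V_0].$$

*Proof.* Apply (10) to $\psi=A_t/W_t$, using $e^\lambda-1-\lambda\le\frac34\lambda^2$. It remains to prove that $\mathbb E\sum_tA_t^2/W_t\le\mathbb E[V_0-\underline V_0]$.

The function $\Xi(a,b)=ab/(a+b)$, with $\Xi(0,0)=0$, is concave and coordinatewise nondecreasing on $[0,\infty)^2$. Put $\Xi_t=\Xi(V_t-\underline V_t,\overline V_t-V_t)\ge0$. By Jensen's inequality and (8),

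$$\mathbb E[\Xi_{t+1}\mid\mathcal F_t]\le\frac{\mathbb E[(Q_t-\underline V_t)(\overline V_t-Q_t)\mid\mathcal F_t]}{W_t}=\Xi_t-\frac{\mathbb E[A_t^2\mid\mathcal F_t]}{W_t}.$$

Sum over $t$ and use $\Xi_0\le V_0-\underline V_0$. ∎

### A.3 Tails of the Accumulated Cost

Let $G_t=(\max_{s\le t}|y_s|-2H)_+$ and $G=\sup_{t<T}G_t$. Write $\Gamma_r$ for the $L^r$ norm of $G$ under $\pi_k$.

**Lemma A.2.** *We have $\Gamma_2\le2\sigma_k$. If $p<\infty$ then $\Gamma_p\le H^{1/p}$, and if $p=\infty$ then $G=0$.*

*Proof.* Since $|y_t|\le|\mathbb E[C\mid\mathcal F_t]-\mu_k|+2H$, the first claim follows from Doob's $L^2$ inequality. For $p=\infty$ we have $|y_t|\le H$.

For finite $p$, let $Z_t=\sum_{s<t}\gamma^s(|c_s|-1)$. If $Z_t\ge\gamma^t$, Minkowski gives $\mathbb E[Z_{t+1}^p\mid\mathcal F_t]\le Z_t^p$. Otherwise $(Z_{t+1})_+\le\gamma^t|c_t|$. Together these give

$$\mathbb E(Z_{t+1})_+^p\le\mathbb E(Z_t)_+^p+\gamma^{tp}.$$

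Summing, with Fatou's lemma if $T=\infty$, yields $\mathbb E(\sum_t\gamma^t|c_t|-H)_+^p\le H$. The positive part here dominates $G$. ∎

### A.4 The Second-Moment Surrogate

In this subsection $F=(C-\mu_k)^2$. Since $|y_t-\mu_k|\le3H+G_t$, inequality (3) gives

$$W_t\le\hat W_t:=4\gamma^tH(3H+G_t).$$

Put $\psi_t=A_t/\hat W_t\in[-1,1]$ and $w_t=\mathbb E[\psi_t^2\mid\mathcal F_t]+1/H$.

**Lemma A.3.** *Every nonnegative, nondecreasing, adapted process $(Z_t)$ satisfies*

$$\mathbb E\sum_t\gamma^tw_tZ_t\le2\,\mathbb E\sup_{t<T}Z_t .$$

*Proof.* Let $U_t=H^{-1}\sum_{s\ge t}\gamma^{s-t}c_s$. Then $U_t=c_t/H+\gamma U_{t+1}$ and $\mathbb E[U_t^2\mid\mathcal G_t]\le1$. For $j=1,2$, define

$$V^{(j)}_t=\mathbb E[U_t^j\mid\mathcal F_t],\qquad Q^{(j)}_t=\mathbb E[U_t^j\mid\mathcal G_t],\qquad A_t^{(j)}=Q^{(j)}_t-V^{(j)}_t .$$

The first two quantities lie in $[-1,1]$, and

$$\big|Q^{(j)}_t-\gamma^j\,\mathbb E[V^{(j)}_{t+1}\mid\mathcal G_t]\big|\le j/H .$$

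For $j=2$ this follows by applying Cauchy–Schwarz to $U_t^2-\gamma^2U_{t+1}^2=(c_t/H)(U_t+\gamma U_{t+1})$. Since $a^2-b^2\le2|a-b|$ on $[-1,1]$, Jensen's inequality gives

$$\mathbb E[(A^{(j)}_t)^2\mid\mathcal F_t]\le\gamma\,\mathbb E[(V^{(j)}_{t+1})^2\mid\mathcal F_t]-(V^{(j)}_t)^2+2j/H .$$

Multiplying by $\gamma^t$ and telescoping, we get $\mathbb E[\sum_{s\ge t}\gamma^s(A_s^{(j)})^2\mid\mathcal F_t]\le2j$.

Because $C=y_t+\gamma^tHU_t$,

$$A_t=2(y_t-\mu_k)\gamma^tHA^{(1)}_t+\gamma^{2t}H^2A^{(2)}_t .$$

Thus $|\psi_t|\le\frac12|A^{(1)}_t|+\frac1{12}|A^{(2)}_t|$, and so $\psi_t^2\le\frac7{12}\big(\frac12(A_t^{(1)})^2+\frac1{12}(A_t^{(2)})^2\big)$. It follows that

$$\mathbb E\Big[\sum_{s\ge t}\gamma^sw_s\ \Big|\ \mathcal F_t\Big]\le\tfrac79+1\le2 .$$

Finally, write $Z_t$ as the sum of its increments, with $Z_{-1}=0$. Exchange the two sums and apply the last bound at the time of each increment. ∎

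For $2\le r<\infty$, let $r'=r/(r-1)$ and define

$$\Lambda_r=\max_{1\le n\le H}\frac{n^{1/r}}{(\log en)^{1/r'}}\ge1,\qquad R_r=3H^2\Delta+H\Lambda_r\Gamma_r\Delta^{1/r'} .$$

**Proposition A.4.** *For every $\pi$ in the trust region and every finite $r\in[2,p]$,*

$$|\mathbb E_\pi F-L_F(\pi)|\le44R_r,\qquad \sigma_k^2\le4L_F(\pi)+96R_r .$$

*Proof.* Let $\nu$ be the first $t<T$ with $G_t>\Gamma_r\Delta^{-1/r}$, or $T$ if there is none. Markov's inequality gives $\mathbb P(\nu<T)\le\Delta$. This also holds if $\Gamma_r=0$, since then $\nu=T$ almost surely. The definition of $\nu$ and Hölder's inequality give, respectively,

$$\begin{aligned}
\mathbb E\sum_{t<\nu}W_tD_t&\le4H(3H+\Gamma_r\Delta^{-1/r})\Delta\le4R_r,\\
\mathbb EW_\nu&\le4H(3H\Delta+\Gamma_r\Delta^{1/r'})\le4R_r .
\end{aligned}\tag{11}$$

To handle the terms from $\nu$ onward, put $n_t=|\mathbb E[\rho_t\psi_t\mid\mathcal F_t]|/w_t\in[0,H]$. Inequality (10) with $\lambda=\log(1+n_t)$ gives

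$$D_t\ge w_t\big[(1+n_t)\log(1+n_t)-n_t\big].$$

For $n\ge1$ we have $(1+n)\log(1+n)-n\ge\frac13n\log en$. Indeed, this holds at $n=1$, and the derivatives satisfy $\log(1+n)\ge\log2+\frac12\log n\ge\frac13(2+\log n)$. Also, $n^{r'}\le\Lambda_r^{r'}n\log en$ on $[1,H]$ by the definition of $\Lambda_r$. Treating $n_t<1$ and $n_t\ge1$ separately,

$$w_tn_t\le w_t+3D_t,\qquad w_tn_t^{r'}\le w_t+3\Lambda_r^{r'}D_t .$$

Write $\langle Z\rangle=\mathbb E\sum_{t\ge\nu}\gamma^tw_tZ_t$. Lemma A.3, applied to $\mathbf 1\{t\ge\nu\}$ and to $G_t^r$, gives $\langle1\rangle\le2\Delta$ and $\langle G^r\rangle\le2\Gamma_r^r$. Hence $\langle n\rangle\le5\Delta$ and $\langle n^{r'}\rangle\le5\Lambda_r^{r'}\Delta$. By Hölder's inequality, $\langle Gn\rangle\le5\Lambda_r\Gamma_r\Delta^{1/r'}$. Therefore

$$\mathbb E\sum_{t\ge\nu}|\bar A_t|=4H\big(3H\langle n\rangle+\langle Gn\rangle\big)\le20R_r .\tag{12}$$

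Lemma 4.1, (11) and (12) give the first claim, with constant $16+8+20$.

For the second, apply Lemma A.1 with $\lambda=1$, noting that $\mathbb E[V_0-\underline V_0]\le\mathbb EF=\sigma_k^2$. With (11) and (12),

$$\sigma_k^2-L_F(\pi)\le\mathbb E\sum_t|\bar A_t|\le\tfrac34\sigma_k^2+24R_r .$$

Rearranging completes the proof. ∎

### A.5 Proof of Theorem 4.2

Moments and surrogates without an argument are evaluated at $\pi=\pi_{k+1}$.

**Mean.** Let $e_\mu=\mu-L_\mu$. Lemma 4.1 with $F=C$ and $\nu=T$ gives

$$|e_\mu|\le8H\Delta,\tag{13}$$

which proves (5).

**Large radius.** We always have $B\le\beta\sigma^2\le H^2/\varepsilon$. If $\Delta>1$, then $\Psi_p\ge\Phi_p>1$. In that case (4) is this bound, and (6) follows from (5) and $\sigma\le H$. Assume from now on that $\Delta\le1$.

**Variance.** Lemma A.1 with $F=C$, $\nu=T$ and $\lambda=\sqrt\Delta$ gives $|L_\mu-\mu_k|\le\frac72H\sqrt\Delta$. Hence $(L_\mu-\mu_k)^2\le5R_r$.

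For $F=(C-\mu_k)^2$, linearity gives $L_F=L_{\sigma^2}+(L_\mu-\mu_k)^2$, while $\sigma^2\le\mathbb E_\pi F$. So Proposition A.4 implies, for every finite $r\in[2,p]$,

$$\sigma^2\le L_{\sigma^2}+49R_r,\qquad \sigma_k^2\le4L_{\sigma^2}+116R_r .\tag{14}$$

For $1\le n\le H$ and finite $p$,

$$1\le\frac{\log eH}{\log en}\le1+\log(H/n)\le p\,(H/n)^{1/p}.$$

Thus $\Lambda_p\le p\,H^{1/p}(\log eH)^{-(1-1/p)}$. Take $R=R_p$ for finite $p$, and $R=R_2=3H^2\Delta$ for $p=\infty$. By Lemma A.2,

$$3H^2\Delta\le R\le\bar p\,H^2\Psi_p .\tag{15}$$

**Cantelli constraint.** We may assume $B>0$, so that $|\ell-\mu|\le\sqrt\beta H$. Using $L_B\le0$, (13), (14) and $2\sqrt\beta\le1+\beta$,

$$\begin{aligned}
B\le B-L_B&=\beta(\sigma^2-L_{\sigma^2})+2(\ell-\mu)e_\mu+e_\mu^2\\
&\le49\beta R+8(1+\beta)H^2\Delta+64H^2\Delta\\
&\le52(1+\beta)R .
\end{aligned}$$

Since $1+\beta=1/\varepsilon$, inequality (15) proves (4).

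**Value-at-Risk.** Let $\hat\sigma=\sqrt{(L_{\sigma^2})_+}$. The first two constraints in (1) give

$$L_\mu+\sqrt\beta\,\hat\sigma\le\ell.\tag{16}$$

From (14) and (15), $\sigma\le\hat\sigma+7H\sqrt{\bar p\,\Psi_p}$.

For a second estimate, take $r=2$ and put $\omega=H^2\sqrt{\delta/\log eH}$. The function $n/\log en$ is nondecreasing for $n\ge1$, so $\Lambda_2^2=H/\log eH$ and $\omega=H\Lambda_2\sqrt\Delta$. Lemma A.2 then gives $R_2\le3\omega^2+2\omega\sigma_k$. The second inequality in (14) becomes

$$\sigma_k^2\le4\hat\sigma^2+348\omega^2+232\omega\sigma_k,$$

which implies $\sigma_k\le2\hat\sigma+251\omega$. Substituting into the first,

$$\sigma^2\le\hat\sigma^2+196\,\omega\hat\sigma+24745\,\omega^2\le(\hat\sigma+158\omega)^2 .$$

As $158\le92\sqrt3$, the two estimates together give $\sigma\le\hat\sigma+92H\sqrt{\bar p\,\Phi_p}$. Combining this with (13) and (16) proves (6). ∎

### A.6 Proof of Corollary 4.4

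Part (i) is (6) applied with the limit $\ell-\zeta$.

For (ii), use Lemma 4.1 with $\nu=T$. Taking $F=C$ gives $\mu\le L_\mu+P_1$. Next take $F=(C-u)^2$ with the constant $u=L_\mu(\pi)$, for which $L_F=L_{\sigma^2}$. By (3), $\sigma^2\le\mathbb E_\pi F\le L_{\sigma^2}+P_2$. Hence (ii) implies $\mu+\sqrt\beta\sigma\le\ell$.

At $\pi=\pi_k$ both penalties vanish and the surrogates are exact, which proves the last claim. ∎

## Appendix B. Lower Bound Proofs

Take $\kappa=1$. It suffices to treat $\delta\le1/H$. For larger $\delta$, use the instance built for $1/H$, where $\Psi_p\ge\Phi_p\ge1$. The candidate policies below still satisfy (1), which is all that the arguments about maximizers need. The symbol $\gtrsim$ hides universal positive constants.

### B.1 Construction

Let $m=\lfloor H/6\rfloor\ge\max\{2,H/12\}$ and $M=m/2$. Since $H\le T$ and $1-\gamma\le1/H$, we have $3m\le T$ and $\gamma^t\ge1/2$ for $t\le3m$. We specify the discounted costs $\hat c_t=\gamma^tc_t$, each with conditional $L^p$ norm at most $1/2$. Assumption 3.1 then holds.

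The parameters are

$$n\in\{2,m\},\qquad 0<b\le b_0:=\frac{\delta}{n\log2n},\qquad 0<z\le\tfrac12b^{-1/p},\qquad 0<M'\le M .$$

The state records the time, a sign $\xi\in\{\pm1\}$, a branch, and the decisions below. The sign and branch are drawn independently and uniformly at the start. Unspecified costs are zero, and the process is absorbed by time $3m$.

**Branch I.** At time $0$ the agent may take a risky action. This yields $\hat c_t=\xi M'/m$ for all $t<m$, so $C=\xi M'$. Otherwise $C=0$.

**Branch II.** There are three phases.

1. For $t<m$, independently, $\hat c_t=\xi z$ with probability $b$ and $\hat c_t=0$ otherwise. Write the total as $\xi X$, so that $X/z$ is binomial with parameters $(m,b)$.
2. At each of the times $m,\dots,m+n-1$, the agent may exit to an absorbing state.
3. If it has not exited, $\hat c_t=\xi/2$ for $2m\le t<3m$.

The policy $\pi_{\theta,\lambda}$ takes the risky action with probability $\theta$. At each opportunity it exits with probability $\lambda$ if $y_t\ne0$, and surely if $y_t=0$. The current policy is $\pi_k=\pi_{\theta_0,\lambda_0}$, where $\lambda_0=1/(2n)$. Put $q=(1-\lambda_0)^n\ge1/2$.

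Since $mb\le1$, we have $mb/2\le\mathbb P(X>0)\le mb$. Define

$$g=\mathbb E\big[(2MX+M^2)\mathbf 1\{X>0\}\big]\ge mb\,(2Mz+M^2/2).\tag{17}$$

Symmetry in $\xi$ gives $\mu=L_\mu=0$ for all these policies, and

$$\tilde\mu(\pi_{\theta,\lambda})=\tfrac12\big[\theta M'^2+\mathbb EX^2+g(1-\lambda)^n\big].\tag{18}$$

Given Branch II and $X>0$, the current policy reaches opportunity $j\in\{0,\dots,n-1\}$ with probability $(1-\lambda_0)^j$. There the advantage of exiting, for $F=C^2$, is $-(1-\lambda_0)^{n-j}(2MX+M^2)$. Summing over $j$,

$$L_{\tilde\mu}(\pi_{\theta,1})=\tfrac12\big[\theta M'^2+\mathbb EX^2-(n-1)qg\big].\tag{19}$$

At each such opportunity $D_t=\log2n$. Writing $\mathrm{kl}$ for the binary KL divergence, the policy $\pi_{\theta,1}$ therefore satisfies

$$\mathbb E\sum_t\gamma^tD_t\le\tfrac12\mathrm{kl}(\theta\|\theta_0)+\tfrac12mb\,n\log2n\le\tfrac12\mathrm{kl}(\theta\|\theta_0)+\tfrac12H\delta .\tag{20}$$

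### B.2 Proof of Theorem 5.1(i)

Set $M'=M$, $\theta_0=1/2$, $z=\frac12b^{-1/p}$ and $\ell=\sqrt{\beta\tilde\mu(\pi_k)}$. Then $B(\pi_k)=0$ and $\pi_k$ is Cantelli-feasible.

The quantity $\chi(b)=nqg/M^2$ is continuous in $b$ and tends to zero as $b\to0$. By (17),

$$\chi(b_0)\ge n^{1/p}\Big(\frac\delta{\log2n}\Big)^{1-1/p}+\frac{m\delta}{4\log2n}.$$

For $n=2$ this is at least $H\delta/67$. For $n=m$ it is at least $\frac14H^{1/p}(\delta/\log eH)^{1-1/p}$. One of the two choices therefore has $\chi(b_0)\ge\Psi_p/71$. Fix that $n$, and choose $b\le b_0$ with $\chi:=\chi(b)=\Psi_p/71$.

For $\delta\le1/H$ we have $\Psi_p\le2\sqrt{H\delta}$. Hence $\chi<1/2$ and

$$\tfrac12\mathrm{kl}(\tfrac12+\chi\,\|\,\tfrac12)\le2\chi^2\le H\delta/2 .$$

By (20), $\pi_{1/2+\chi,1}$ lies in the trust region. By (18) and (19), its surrogate second moment equals $\tilde\mu(\pi_k)$. It therefore satisfies (1).

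Give reward $1$ to the risky action and $0$ otherwise, so that the reward surrogate is $\theta/2$. A maximizer $\pi_{k+1}$ over $(\theta,\lambda)\in[0,1]^2$ subject to (1) exists by compactness, and it has $\theta\ge\frac12+\chi$. By (18),

$$B(\pi_{k+1})\ge\frac\beta2\big(\chi M^2-qg\big)=\frac\beta2\chi M^2\Big(1-\frac1n\Big)\ge\frac{\beta\chi M^2}4\gtrsim\beta H^2\Psi_p .$$

This proves (i). ∎

### B.3 Proof of Theorem 5.1(ii)

Fix $\theta=\theta_0=8\varepsilon$ and $b=b_0$, and set

$$z=\min\Big\{\frac{b^{-1/p}}2,\ \frac{Mn}8\Big\},\qquad M'=\min\Big\{M,\ \sqrt{\frac{ng}{64\varepsilon}}\Big\},\qquad \ell=\frac{M'}2 .$$

By (17), $\mathbb EX^2\le2mbz^2\le ng/8$. Also $(n-1)q\ge n/4$ and $\theta M'^2\le ng/8$. Thus (19) gives $L_{\tilde\mu}(\pi_{\theta,1})\le0$. Together with (20), this shows that $\pi_{k+1}=\pi_{\theta,1}$ satisfies (1).

Reward only an exit at time $m$. The reward surrogate then increases in $\lambda$, so $\pi_{k+1}$ is the maximizer over $\lambda\in[0,1]$.

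Branch I alone gives $\mathbb P_{\pi_{k+1}}(C=M')\ge2\varepsilon$. Hence

$$\mathrm{VaR}_\varepsilon(\pi_{k+1})\ge M'=\ell+M'/2 .$$

It remains to bound $M'$ from below. By (17),

$$ng\ge\frac{m\delta}{\log2n}\,(2Mz+M^2/2).$$

For $n=2$ this gives $ng\gtrsim H^3\delta$. For $n=m$ we have $z\gtrsim\min\{(H\log(eH)/\delta)^{1/p},H^2\}$, so

$$ng\gtrsim H^2\min\Big\{H^{1/p}\Big(\frac\delta{\log eH}\Big)^{1-1/p},\ \frac{H^2\delta}{\log eH}\Big\}.$$

Nonnegative numbers satisfy $\max\{u,\min\{v,w\}\}\ge\frac12\min\{u+v,w\}$. One choice of $n$ therefore has $ng\gtrsim H^2\Phi_p$. For that choice, $M'\gtrsim H\min\{1,\sqrt{\Phi_p/\varepsilon}\}$, which proves (ii). ∎
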